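# Online Autoregressive Prediction with Missing Data: Regret $2^{O(d/\log T)}\log^2T$ in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an adversarial time series with missing entries. The benchmark is the best autoregressive (AR) predictor that fills the gaps with its own forecasts. For look-back $d$ and horizon $T$, Anava, Hazan and Zeevi gave an efficient algorithm with regret $2^{O(d)}\sqrt T$, and asked whether the dependence on $d$ can be reduced. For the squared loss and every AR order, we give a deterministic algorithm with regret $2^{O(d/\log T)}\log^2T$ and time $O(T^\delta)$ per round, for any fixed $\delta>0$. Assuming suitable local pseudorandom generators, we show that no polynomial-time algorithm improves the exponent $d/\log T$ by a power of $d$ wherever the bound is nontrivial.

## 1. Introduction

An AR model of order $p$ forecasts a signal from its last $p$ values. When some of these were never observed, it is natural to substitute the model's earlier forecasts. The forecast then becomes a polynomial of high degree in the model's coefficients, and choosing good coefficients is no longer a convex problem.

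Anava, Hazan and Zeevi (2015) showed that one can nevertheless compete with the best such predictor, even when an adversary chooses both the signal and the gaps. They assume that every window of length $d$ contains $p$ consecutive observations. Their main theorem bounds the regret by $3\cdot2^{d/2}G\sqrt F$, where $F\le T$ counts the observed rounds and $G$ bounds the gradients in a lifted space. For the squared loss they take $G=2^{d/2}$, so the guarantee becomes informative after about $4^d$ observations.

We show that the exponential factor can be traded for computation, and we determine the rate of exchange.

### 1.1. Informal Statement of the Results

Logarithms are to base 2. For the squared loss, the main result reads as follows.

**Theorem 3.1 (informal).** *For every $\delta>0$ there is a deterministic algorithm that, for all $p\le d$ and all $T$, takes time $O(T^\delta)$ per round and has regret*
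$$\mathcal R_T=O\big(2^{O(d/\log T)}\log^2T\big).$$

Throughout the range in which the earlier bound is informative, the regret is therefore $O(\log^2T)$. It is polynomial in $d$ and $\log T$ as soon as $T\ge2^{d/\log d}$. The time per round also improves, since the earlier algorithm evaluates a kernel against every past round. The same bound holds for all strongly convex losses. For general convex losses we obtain a $\sqrt F$ rate that scales with the size of the comparator's forecasts.

The exponent decreases with $T$ because a longer horizon permits more computation. The second result shows that this behavior is inherent.

**Theorem 4.1 (informal).** *Assume that local pseudorandom generators with nearly optimal stretch and security exist. At horizon $T=2^{d^b}$, with $0<b<1$, no polynomial-time algorithm has regret $2^{d^a}$ for any $a<\min\{b,1-b\}$.*

Predicting zero attains the exponent $b$, and Theorem 3.1 attains $1-b$. Under the assumption, the optimal exponent is thus $\min\{b,1-b\}$ for every $b$.

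### 1.2. Related Work

Anava et al. (2013) minimize regret for fully observed ARMA series. The model studied here is due to Anava, Hazan and Zeevi (2015), as is the expansion of the forecast over paths. Their improper approach builds on Hazan et al. (2015). Later work on missing values includes further online algorithms (Yang et al., 2019), an experimental comparison (Chen et al., 2019), and estimation under stochastic assumptions (Ruwanpathirana et al., 2026). We know of no published improvement of the dependence on $d$ for the recursive benchmark.

Two textbook methods also apply (Cesa-Bianchi & Lugosi, 2006). Exponential weights on a fine grid has small regret, but uses $(2^dT)^{\Theta(p)}$ experts. Online regression on monomials has a regret bound proportional to the number of monomials. Our algorithm also works with monomials, but its regret involves only the logarithm of their number.

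Several ingredients are borrowed.

- Multiplying polynomial equations by monomials is the idea behind the XL algorithm (Courtois et al., 2000). Viewing solutions as eigenvectors of multiplication matrices is classical (Auzinger & Stetter, 1988).
- Trace powers serve as potentials in Allen-Zhu et al. (2015) and Cai et al. (2026).
- We choose the forecast by a sign change, as in defensive forecasting (Vovk et al., 2005), and use many learning rates, as in MetaGrad (van Erven & Koolen, 2016).
- The hardness proof follows the use of local generators by Daniely and Vardi (2021). Joshi et al. (2025) simulate circuits by autoregressive threshold models, whereas our recursion is linear.

The resulting trade-off resembles the one for refuting random constraint satisfaction problems (Raghavendra et al., 2017). The main new tools are a potential inequality for non-normal matrices (Lemma 3.3) and a simulation of programs by patterns of missing data (Lemma 4.2).

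## 2. Preliminaries and Model

### 2.1. Problem Definition

Fix integers $1\le p\le d$ and $T\ge2$. In round $t$ the learner announces $\tilde X_t$. Then either $X_t$ is revealed and the learner pays $\ell_t(X_t,\tilde X_t)$, or $X_t$ is missing and nothing is paid. Let $\mathcal O\subseteq[T]$ be the set of revealed rounds and $F=|\mathcal O|$. Times $t\le0$ count as revealed zeros.

For $\alpha\in\mathcal K=[-1,1]^p$, the recursive predictor is
$$f_t(\alpha)=\sum_{k=1}^p\alpha_kY_{t-k},\qquad Y_t=\begin{cases}X_t&\text{if $X_t$ is revealed,}\\ f_t(\alpha)&\text{otherwise.}\end{cases}$$
We call $Y$ the completed series. The regret is $\mathcal R_T=\max_{\alpha\in\mathcal K}\mathcal R_T(\alpha)$, where
$$\mathcal R_T(\alpha)=\sum_{t\in\mathcal O}\big[\ell_t(X_t,\tilde X_t)-\ell_t(X_t,f_t(\alpha))\big].$$
Let $B(\alpha)$ be the least $B\ge1$ with $\sum_{t\in\mathcal O}f_t(\alpha)^2\le B^2F$.

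### 2.2. Assumptions

1. Every $X_t$ lies in $[-1,1]$.
2. Each window $t-d,\dots,t-1$ contains $p$ consecutive revealed times.
3. The function $y\mapsto\ell_t(X_t,y)$ is convex and differentiable on $\mathbb R$ and has a minimizer in $[-1,1]$. On $[-1,1]$ its derivative is at most $L$ in absolute value.

The first two assumptions are those of Anava, Hazan and Zeevi. The condition on the minimizer is an addition, and holds whenever predicting $X_t$ itself is optimal. We do not need Lipschitz gradients. The learner knows $p,d,T$ and $L$. The squared loss has $L=4$ and is 2-strongly convex.

## 3. The Approach

**Theorem 3.1.** *For every $\delta>0$ there are a constant $C$ and a deterministic algorithm, taking time $O(T^\delta)$ per round, with the following guarantees. Let $H=2^{Cd/\log T}\log^2T$.*

*(a) If the losses are $\mu$-strongly convex in the forecast, then $\mathcal R_T=O(L^2H/\mu)$.*

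*(b) In general, $\mathcal R_T(\alpha)=O\big(L\,B(\alpha)\sqrt{HF}\big)$ for all $\alpha\in\mathcal K$.*

*The implied constants depend only on $\delta$.*

We represent $\alpha$ by a vector $v(\alpha)$ of scaled monomials, of degree well beyond $d$. Multiplication by $f_t$ becomes a matrix for which $v(\alpha)$ is almost an eigenvector, with eigenvalue $f_t(\alpha)$.

The learner keeps a positive definite matrix $A$. It updates $A$ so that $v(\alpha)^\top Av(\alpha)$ shrinks whenever $\alpha$ outperforms it, and it chooses forecasts that keep $\operatorname{tr}A^{-\theta}$ bounded. No quadratic form of $A$ can then become too small, and this bounds the regret.

### 3.1. Notation and Definitions

For $\nu\in\mathbb Z_{\ge0}^p$, write $\alpha^\nu=\prod_k\alpha_k^{\nu_k}$ and $|\nu|=\sum_kk\nu_k$. Unrolling the recursion expresses $f_t$ as a sum of terms $\alpha_{k_1}\cdots\alpha_{k_j}X_{t-k_1-\dots-k_j}$, one for each backward path that stops at its first revealed time. No path can jump over $p$ consecutive revealed times, so $k_1+\dots+k_j\le d$. There are at most $2^d-1$ such sequences. Hence
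$$f_t(\alpha)=\sum_{|\nu|\le d}f_{t,\nu}\,\alpha^\nu,\qquad\sum_\nu|f_{t,\nu}|\le2^d-1,\tag{1}$$
and the coefficients are known before round $t$.

An integer $s\in[1,d]$ controls the trade-off between time and regret. Set
$$D=d+\lceil\log T\rceil,\quad R=2^{D/d},\quad\theta=\frac s{7D},\quad c=4+2^{s+2},\quad J=2D+1,$$
$$\Pi=\sum_\nu2^{-s|\nu|/(28d)},\quad Q=2^sTJ\Pi,\quad\Omega=Q^{1/\theta},\quad n=\Big\lceil\frac{28d}s\log Q\Big\rceil.$$
Let $N$ be the number of indices with $|\nu|\le n$. Then $N\le2^{sn/(28d)}\Pi\le2Q\Pi$, and the definitions give
$$TJN\le Q^2,\qquad R^n\ge\Omega^4,\qquad\Omega\ge2^{6D}Q.\tag{2}$$

For every $b>0$,
$$\sum_\nu e^{-b|\nu|}=\prod_{k=1}^p\frac1{1-e^{-bk}}\le\min\Big\{e^{\pi^2/(6b)},\ \prod_{k=1}^p\Big(1+\frac1{bk}\Big)\Big\}.$$
The first bound follows from $\int_0^\infty-\ln(1-e^{-bu})\,du=\pi^2/(6b)$. It also gives $N\le e^{bn+\pi^2/(6b)}$. Optimizing over $b$, and using $p!\ge(p/e)^p$ in the second bound, we obtain
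$$\log\Pi=O\big(\min\{d/s,\ p\log(2d/p)\}\big),\qquad N\le e^{\pi\sqrt{2n/3}}.\tag{3}$$

**Definition 1.** Index the coordinates of $\mathbb R^N$ by $\{\nu:|\nu|\le n\}$. Define $v(\alpha)\in\mathbb R^N$ and $K_t\in\mathbb R^{N\times N}$ by
$$v(\alpha)_\nu=R^{-|\nu|}\alpha^\nu,\qquad(K_tx)_\nu=\sum_{\nu':\,|\nu+\nu'|\le n}f_{t,\nu'}R^{|\nu'|}x_{\nu+\nu'}.$$

Unmarked norms are Euclidean or operator norms.

**Lemma 3.2.** *We have $\|K_t\|+1\le2^{2D}$. For every $\alpha\in\mathcal K$,*
$$1\le\|v(\alpha)\|\le2,\qquad\|K_tv(\alpha)-f_t(\alpha)v(\alpha)\|\le2^{2D}Q\,\Omega^{-4}.$$

*Proof.* The matrix $K_t$ is a combination of shifts, each of norm at most one. By (1), $\|K_t\|\le2^dR^d=2^{d+D}$, and $d<D$.

Next, $v(\alpha)_0=1$ and $\|v(\alpha)\|^2\le\sum_\nu R^{-|\nu|}\le\prod_{k\ge1}(1-2^{-k})^{-1}<4$.

Finally, coordinate $\nu$ of $K_tv(\alpha)-f_t(\alpha)v(\alpha)$ vanishes if $|\nu|\le n-d$. Otherwise its absolute value is at most $2^dR^{d-n}$. Now use $\sqrt N\le Q$ and (2). ∎

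**Definition 2.** For $A\succ0$, a square matrix $M$ and $g\in[-1,1]$, let
$$\Psi(A)=\operatorname{tr}A^{-\theta},\qquad A[M,g]=A+g(AM+M^\top A)+cM^\top AM.$$

The function $\Psi$ is convex, and decreasing in the semidefinite order. With $\|x\|_A^2=x^\top Ax$,
$$x^\top A[M,g]\,x=(1-g^2/c)\|x\|_A^2+c\,\|Mx+gx/c\|_A^2,\tag{4}$$
so $A[M,g]\succ0$.

### 3.2. Algorithm and Analysis

We begin with a statement about arbitrary matrices. The updates with $g=1$ and $g=-1$ cannot both increase the potential noticeably, even if $M$ is exponentially large and far from symmetric.

**Lemma 3.3.** *Let $0<\theta\le1$, $r\ge1$ and $c=4+4r^\theta$. For all $A\succ0$ and all $M$,*
$$\Psi(A[M,1])+\Psi(A[M,-1])\le\big(2+4\theta\|M\|^2/r\big)\Psi(A).$$

*Proof.* Put $Z=A^{1/2}MA^{-1/2}$, $S=I+cZ^\top Z$ and $E=Z+Z^\top$. Then $A[M,\pm1]=A^{1/2}(S\pm E)A^{1/2}$. The map $X\mapsto\operatorname{tr}X^\theta$ is concave, and its tangent at $A^{-1}$ gives
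$$\Psi(A[M,\pm1])\le\Psi(A)+\theta\operatorname{tr}\big[A^{-\theta}\big((S\pm E)^{-1}-I\big)\big].\tag{5}$$

*Step 1: an operator inequality.* We have the identity
$$(S+E)^{-1}+(S-E)^{-1}=2(S-ES^{-1}E)^{-1}.$$
Moreover,
$$ES^{-1}E\preceq2Z^\top S^{-1}Z+2ZS^{-1}Z^\top\preceq2Z^\top Z+2ZZ^\top(I+cZZ^\top)^{-1}.$$
Thus $S-ES^{-1}E\succeq\frac12(U+U')$ for the positive definite matrices
$$U=I+(c-4)Z^\top Z,\qquad U'=I-4ZZ^\top(I+cZZ^\top)^{-1}.$$
Let $\psi(x)=x/(1+(c-4)x)$. Inversion is operator convex and reverses the order, so
$$(S+E)^{-1}+(S-E)^{-1}\preceq U^{-1}+U'^{-1}=2I-4r^\theta\psi(Z^\top Z)+4\psi(ZZ^\top).\tag{6}$$

*Step 2: comparing $ZZ^\top$ with $Z^\top Z$.* On $[0,\infty)$ the function $\psi$ is concave and operator monotone, with $\psi(0)=0$ and $\psi(x)\le x$. Let $P_u$ project onto the eigenspaces of $A$ with eigenvalue at most $u$. Jensen's inequality, applied in an eigenbasis of $P_uZZ^\top P_u$ on the range of $P_u$, gives
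$$\operatorname{tr}[P_u\psi(ZZ^\top)]\le\operatorname{tr}\psi(P_uZZ^\top P_u)=\operatorname{tr}\psi(Z^\top P_uZ).$$
Split the last trace along $P_{ru}$ and $I-P_{ru}$. Use operator monotonicity on the first part and $\psi(x)\le x$ on the second:
$$\operatorname{tr}[P_u\psi(ZZ^\top)]\le\operatorname{tr}[P_{ru}\psi(Z^\top Z)]+\|P_uZ(I-P_{ru})\|_{\mathrm F}^2.$$
The matrix $P_uZ(I-P_{ru})$ has rank at most $\operatorname{tr}P_u$ and norm at most $\sqrt u\,\|M\|/\sqrt{ru}$. The last term is therefore at most $(\|M\|^2/r)\operatorname{tr}P_u$.

Integrate over $u>0$ against $\theta u^{-\theta-1}du$. This turns $P_u$ into $A^{-\theta}$ and $P_{ru}$ into $r^\theta A^{-\theta}$, so
$$\operatorname{tr}[A^{-\theta}\psi(ZZ^\top)]\le r^\theta\operatorname{tr}[A^{-\theta}\psi(Z^\top Z)]+\frac{\|M\|^2}r\Psi(A).\tag{7}$$
Add the two inequalities (5), and apply (6) and (7). ∎

The algorithm keeps a block diagonal matrix $A_t$, with one $N\times N$ block for each of the $J$ rates $\eta\in\{1,\frac12,\dots,2^{-2D}\}$. For $y\in[-1,1]$, let
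$$M_t(y)=\bigoplus_\eta\eta\,(K_t-yI),\qquad A_t(y,g)=A_t[M_t(y),g].$$
Call $y$ *low* if $\Psi(A_t(y,1))\le\Psi(A_t(y,-1))$, and *high* otherwise.

> **Algorithm 1**
>
> Set each block of $A_1$ to $\operatorname{diag}\big(\min\{R^{|\nu|},\Omega^2\}\big)$. For $t=1,\dots,T$:
>
> 1. If $1$ is low, predict $\tilde X_t=1$. Otherwise, if $-1$ is high, predict $\tilde X_t=-1$. Otherwise find by bisection a low $y$ and a high $y'$ with $|y-y'|\le1/(cT)$, and predict $\tilde X_t=y$.
> 2. If $X_t$ is missing, set $A_{t+1}=A_t$.
> 3. If $X_t$ is revealed, let $g_t=\partial_y\ell_t(X_t,\tilde X_t)/L$. Obtain $A_{t+1}$ from $A_t(\tilde X_t,g_t)$ by lowering every eigenvalue above $\Omega^2$ to $\Omega^2$.

**Theorem 3.4.** *For every integer $s\in[1,d]$, Algorithm 1 satisfies (a) and (b) of Theorem 3.1, with absolute constants and with $H$ replaced by*
$$H_s=2^s\,\frac Ds\,\big(\min\{d/s,\ p\log(2d/p)\}+\log D\big).$$

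*Proof. Step 1: the potential stays bounded.* Apply Lemma 3.3 with $r=2^{7D}$, so that $r^\theta=2^s$. By Lemma 3.2, $2\|M_t(y)\|^2/r\le1/T$. Consequently
$$\Psi(A_t(y,g))\le e^{\theta/T}\Psi(A_t)\quad\text{if $y$ is low and $g=1$, or $y$ is high and $g=-1$.}\tag{8}$$

Since $A_t$ is block diagonal, $\|(M_t(y)-M_t(y'))x\|_{A_t}\le|y-y'|\,\|x\|_{A_t}$. By (4) and the triangle inequality,
$$\|x\|_{A_t(y',g)}\le\Big(1+\frac{c\,|y-y'|}{\sqrt{c-1}}\Big)\|x\|_{A_t(y,g)}.$$
As $c\ge12$, this gives $A_t(y',g)\preceq e^{c|y-y'|}A_t(y,g)$, and hence
$$\Psi(A_t(y,g))\le e^{\theta c|y-y'|}\,\Psi(A_t(y',g)).\tag{9}$$

We claim that $\Psi(A_t(\tilde X_t,g_t))\le e^{2\theta/T}\Psi(A_t)$.

- If bisection was used, then (8) and (9) give this bound for $g=\pm1$. Convexity in $g$ extends it to $[-1,1]$.
- If $1$ is low, then $g_t\ge0$ by Assumption 3. The bound holds at $g=1$ by (8), and at $g=0$ because $A_t(y,0)\succeq A_t$. Convexity again applies.
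- The case in which $-1$ is predicted because it is high is symmetric.

By (2), lowering eigenvalues adds at most $JN\Omega^{-2\theta}\le1/T$ to the potential. Likewise $\Psi(A_1)\le J\Pi+1$. Therefore $\Psi(A_t)\le e^{2\theta}(J\Pi+2)\le4J\Pi$ for all $t\le T+1$, and
$$A_t\succeq(4J\Pi)^{-1/\theta}I\succeq\Omega^{-1}I.\tag{10}$$

*Step 2: following a comparator.* Fix $\alpha$ and a rate $\eta$. Let $v$ equal $v(\alpha)$ in block $\eta$ and zero elsewhere. Put
$$w_t=v^\top A_tv,\qquad u_t=f_t(\alpha)-\tilde X_t,\qquad V=\sum_{t\in\mathcal O}u_t^2.$$
Then $w_1\le\sum_\nu R^{-|\nu|}<4$ and $|u_t|\le2^d$. Lemma 3.2 gives $M_t(\tilde X_t)v=\eta u_tv+e_t$ with $\|e_t\|\le2^{2D}Q\Omega^{-4}\le1$.

Since $A_t\preceq\Omega^2I$, expanding the quadratic form in a revealed round yields
$$w_{t+1}\le(1+2\eta g_tu_t+c\eta^2u_t^2)\,w_t+\Omega^2\|e_t\|\,(4+4c2^d+c).$$
As $c\le6\cdot2^d$, the last factor is at most $8\cdot2^{2D}$. By (2) and (10), the error term is at most
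$$8\cdot2^{4D}Q\,\Omega^{-2}\le8\cdot2^{-2D}\Omega^{-1}\le w_t/T.$$
Take logarithms, use $\ln(1+x)\le x$, sum over $t\in\mathcal O$, and bound $w_{T+1}$ from below by (10). With $\Gamma=\theta^{-1}\ln(4J\Pi)+3$, we obtain
$$\sum_{t\in\mathcal O}g_t\big(\tilde X_t-f_t(\alpha)\big)\le\frac\Gamma{2\eta}+\frac{c\eta}2V.\tag{11}$$

*Step 3: choosing the rate.* Since $cV\le6\cdot8^dT\le2^{4D}$, the ideal rate $\eta^*=\sqrt{\Gamma/(cV)}$ is at least $2^{-2D}$. If $\eta^*\le1$, use an available rate in $[\eta^*/2,\eta^*]$. Otherwise use $\eta=1$. In both cases the right side of (11) is at most $\frac32\sqrt{c\Gamma V}+\Gamma$. By (3), $c\Gamma=O(H_s)$.

For $\mu$-strongly convex losses, Assumption 3 forces $\mu\le L$, and
$$\mathcal R_T(\alpha)\le\tfrac32L\sqrt{c\Gamma V}+L\Gamma-\tfrac\mu2V=O(L^2c\Gamma/\mu).$$
For convex losses, drop the negative term and use $V\le4B(\alpha)^2F$. This proves (b) when $F\ge\Gamma$. When $F<\Gamma$, Assumption 3 gives $\mathcal R_T(\alpha)\le2LF\le2L\sqrt{\Gamma F}$. ∎

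### 3.3. Efficient Implementation of Algorithm 1

Running the recursion from the latest $p$ consecutive observations gives the coefficients of $f_t$ in $O(pdN)$ operations. The rest of a round consists of $O(J\log(cT))$ products and symmetric eigendecompositions of order $N$.

Exact arithmetic is unnecessary. The proof changes only in its constants if each value of $\Psi$ has relative error $\theta/T$ and each stored matrix is within a factor $1\pm1/T$ of the prescribed update in the semidefinite order. All matrices that are decomposed have spectrum in $[\Omega^{-2},\Omega^3]$, so $O(\log\Omega)$ bits suffice. By (3), the time per round is
$$(DN)^{O(1)},\qquad\text{where}\quad\log N=O\Big(\sqrt{(d/s)\log Q}\Big).\tag{12}$$

*Proof of Theorem 3.1.* Let $C\ge1$. Always predicting zero has regret at most $LF$. If $Cd>\log^2T$, then $H\ge T$ and this suffices for both (a) and (b). It also suffices if $\log T<C$, since $T$ is then bounded.

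Otherwise, run Algorithm 1 with $s=\lceil Cd/\log T\rceil$. Then
$$s\le\min\{d,\,2\log T\},\qquad d/s\le(\log T)/C,\qquad D/s=O(\log T),\qquad D=O(\log^2T).$$
Hence $H_s=O(H)$, and Theorem 3.4 gives the regret bounds. By (3), $\log Q=O(\log T)$ with an absolute constant. So (12) gives $N=T^{O(1/\sqrt C)}$, and a large enough $C$ makes the time $O(T^\delta)$. ∎

### 3.4. Some Extensions

**Other budgets.** For $s\le\sqrt d$ we have $\log Q=O(d/s+\log T)$. For the squared loss, Theorem 3.4 and (12) then give
$$\text{regret }\ 2^s\operatorname{poly}(d,\log T)\qquad\text{in time}\qquad2^{O\left(d/s+\sqrt{(d/s)\log T}\right)}\ \text{ per round.}$$
When $T\ge2^d$, the choice of $s$ in Theorem 3.1 is bounded, and the regret is $O\big((p\log(2d/p)+\log\log T)\log T\big)$.

**Losses of quadratic growth.** Suppose $\ell_t(X_t,y)-\min\ell_t(X_t,\cdot)\ge\mu y^2-\mu'$ for constants $\mu,\mu'>0$. This holds for $|X_t-y|^k$ with $k\ge2$. Comparing the best $\alpha$ with $\alpha=0$ gives $B(\alpha)^2\le\max\{1,(L+\mu')/\mu\}$. Part (b) then bounds the full regret by $O(\sqrt{HF})$.

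**Other predictors.** Only (1) was used. If Assumption 2 fails, the results hold against the predictor that discards paths longer than $d$, the bounded-memory variant suggested by Anava, Hazan and Zeevi.

## 4. Hard Examples

This section concerns the squared loss, and its notation is independent of Section 3.

### 4.1. The Hardness Assumption

The size of a deterministic branching program is its number of non-sink nodes.

**Assumption P.** For every $\varepsilon>0$ there are an integer $\kappa\ge2$, a predicate with a branching program of size at most $\kappa^{1+\varepsilon}$, and maps $G_n:\{0,1\}^n\to\{0,1\}^{n^\kappa}$ such that:

- each output bit of $G_n$ is the predicate applied to a tuple of input bits;
- for large $n$, no circuit of size $2^{n^{1-\varepsilon}}$ distinguishes the output on a uniform seed from a uniform string with advantage above $1/n$.

The standard candidate is Goldreich's generator (2000) with the $k$-ary XOR-MAJ predicate. It is conjectured to have security exponential in the size of the sets on which its hypergraph expands (Applebaum & Lovett, 2016; Applebaum & Raykov, 2016). Expansion up to size $n^{1-\varepsilon/2}$ allows $\kappa$ proportional to $\varepsilon k$. Majority has branching programs of size $O(k\log^3k)$ (Sinha & Thathachar, 1997), so the size condition holds for large constant $k$.

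**Theorem 4.1.** *Suppose Assumption P holds, and let $0<a<\min\{b,1-b\}$. Consider any learner, possibly randomized, whose running time is polynomial in $d$, $T$ and the bit length of the data. For all large $d$, there are $p\le d$ and a series of length $T=\lceil2^{d^b}\rceil$, satisfying Assumptions 1 and 2, on which its expected regret exceeds $2^{d^a}$.*

### 4.2. Generating the Hard Series

A *program* has registers $r_1,\dots,r_q$, initially $(1,0,\dots,0)$, and an input $z\in\{-1,0,1\}^q$. It executes $E\ge1$ instructions of the form $r_v\leftarrow r_v+z_ir_u$, and outputs $r_q$. We encode the input in the AR coefficients and the program in the pattern of gaps.

**Lemma 4.2.** *For large $q$ there are $p=O(q\log q)$ and a map $z\mapsto\alpha(z)\in[-1,1]^p$ with the following property.*

*Every program with $E\le q$ and every label $y\in\{\pm1\}$ determine an "episode": a partly revealed series in $[-1,1]$ of length $O(Eq\log q)$, with rational entries of $\operatorname{poly}(q)$ bits. It consists of a prefix that depends only on the program, then the revealed values $y,\frac23y,\frac13y$, and then $p$ revealed zeros.*

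*Suppose that on input $z$ the program keeps its registers in $\{-1,0,1\}$ and outputs $y$. If the episode follows $p$ revealed zeros, the total loss of $\alpha(z)$ on it is at most $0.6$.*

*Proof.* Set $\sigma=\lceil3\log q\rceil$, $W=512q\sigma$, $P=15W$ and $p=3P$.

*Step 1: simulation.* Define auxiliary AR coefficients, zero except for
$$\beta_W=\beta_{8W}=\beta_P=1,\qquad\beta_{2W+i}=z_i\ \ (1\le i\le q),\qquad\beta_{4W+i}=1\ \ (|i|\le2q).$$
For $1\le u\le q$, call time $jP+u$ the *cell* $(j,u)$. Reveal the value 1 in cell $(0,1)$. Declare the following times missing:

- all cells $(j,u)$ with $1\le j<2E$;
- the cell $(2E,q)$, whose time we denote by $t^*$;
- for instruction number $e\in\{0,\dots,E-1\}$, say $r_v\leftarrow r_v+z_ir_u$, three *relays* at times
$$2eP+W+u,\qquad2eP+3W+u+i,\qquad2eP+7W+v.$$

All other times up to $t^*$ are revealed zeros.

Every cell or relay lies at a time $kW+o$ with $k\bmod15\in\{0,1,3,7\}$ and $1\le o\le2q$. Group these times by $k$. Successive admissible values of $k$ differ cyclically by $1,2,4,8$. A sum of two or three successive differences lies in $\{3,6,12,9,7,14,13,11\}$, which avoids $\{1,2,4,8,15\}$. Since $W>4q$, a nonzero coefficient links only successive groups, or times exactly $P$ apart. No two relays are $P$ apart, because relays occur in alternate periods.

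Thus the first relay copies cell $(2e,u)$, the second multiplies it by $z_i$, and the third copies the product. Each cell copies its predecessor $P$ steps earlier, and cell $(2e+1,v)$ also receives the third relay. The completed series $Y^0$ therefore executes the program. It satisfies $|Y^0_t|\le1$ and $Y^0_{t^*}=y$, and it vanishes strictly between $t^*-P$ and $t^*$.

*Step 2: damping.* The coefficients $\beta$ forecast badly at the revealed zeros, so we make the computation tiny. Let $\omega=1-1/(512q)$, so that $4^{-\sigma}\le\omega^W\le2^{-\sigma}$. Define $\alpha(z)$ by
$$\alpha_1=1,\qquad\alpha_2=\tfrac1{10},\qquad\alpha_{3k}=\omega^k\beta_k,$$
with all other entries zero. Move time $t$ of Step 1 to time $3t$, reveal zeros at the remaining times, and replace the initial 1 by a number $\xi>0$. Lags 1 and 2 contribute nothing at missing times. By induction, $Y_{3t}=\xi\omega^{t-1}Y^0_t$ for $1\le t\le t^*$.

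*Step 3: amplification.* Let the $2W-1$ times after $3t^*$ be missing. This completes the prefix. At these times and the next one, all lags greater than 2 contribute zero. The forecast at time $3t^*+i$, for $1\le i\le2W$, is therefore $\gamma_iY_{3t^*}$, where
$$\gamma_0=\gamma_1=1,\qquad\gamma_i=\gamma_{i-1}+\gamma_{i-2}/10.$$
This sequence is nondecreasing, and $\gamma_{2W}\ge1.1^W\ge2^{64q\sigma}$.

Choose $\xi=\omega^{1-t^*}/\gamma_{2W}$. The forecast at the label is then exactly $y$. Since $t^*\le31qW$, we also have $\xi\le2^{-2q\sigma}\le2^{-\sigma}$.

*Step 4: the loss.* All completed values lie in $[-1,1]$, so lags greater than 2 contribute at most $p2^{-\sigma}$ to any forecast. Ignore this contribution for the moment. Each revealed time in the prefix then has error at most $3\cdot2^{-\sigma}$. From the label onward, the absolute errors are at most
$$0,\ \tfrac{13}{30},\ \tfrac{13}{30},\ \tfrac{12}{30},\ \tfrac1{30},\ 0,\ 0,\dots$$
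By the triangle inequality, the Euclidean norm of all the errors is at most
$$\sqrt{483/900}+(p+3)2^{-\sigma}\cdot O(q\sqrt\sigma).$$
The second term tends to zero, so the total is below $\sqrt{0.6}$ for large $q$. ∎

*Proof of Theorem 4.1.* Since $a<b$ and $a+b<1$, we can choose $a<a'<b<b'$ and $\varepsilon>0$ with
$$a'(1+\varepsilon)<\min\{b',1-b'\},\qquad b'(1-\varepsilon)>b.$$
Take $\kappa$ and the generators from Assumption P. Let $n=\lceil d^{b'}\rceil$ and $n_i=n^{\kappa^i}$, and let $j$ be least with $\kappa^j\ge d^{a'}$. We use the standard self-composition
$$G=G_{n_{j-1}}\circ\dots\circ G_{n_0}.$$
Its output length $m=n_j$ satisfies $2^{d^{a'}}\le m\le2^{O(d^{a'}\log d)}$. In particular $md\le T$ for large $d$.

All layers can be evaluated by circuits of size $O(m)$, and $\operatorname{poly}(T)=2^{O(d^b)}$ is eventually below $2^{n^{1-\varepsilon}}$. By a hybrid argument, circuits of size $\operatorname{poly}(T)$ have advantage at most $\sum_i1/n_i\le2/n$ against $G$.

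Replacing each node of a branching program by a program for the bit it reads multiplies sizes. Each output bit of $G$ therefore has a branching program of size at most $\kappa^{j(1+\varepsilon)}=O(d^{a'(1+\varepsilon)})$.

Convert it to a register program as follows. For seed $x$, take $q=2n+2$ and $z=(x,\mathbf 1-x,1,-1)$. Give each node a register, with $r_1$ for the source. Process the edges in topological order, using one instruction per edge. Each register then records whether its node is visited. Two final instructions add the sink registers to $r_q$ with opposite signs. The program outputs the bit as a sign, and uses $E=O(d^{a'(1+\varepsilon)})=o(q)$ instructions and registers.

Given $y\in\{\pm1\}^m$, concatenate the $m$ episodes for these programs with labels $y_1,\dots,y_m$, and pad with revealed zeros to length $T$. The length of an episode plus $p$ is $O(d^{a'(1+\varepsilon)+b'}\log d)\le d$, so Assumption 2 holds.

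Run the learner, and let $\bar X_i$ be its forecast at label $i$, clipped to $[-1,1]$. Accept with probability
$$\frac1{4m}\sum_{i=1}^m(y_i-\bar X_i)^2.$$
Up to negligible rounding, this test is a randomized circuit of size $\operatorname{poly}(T)$.

If $y$ is uniform, then $y_i$ is independent of $\bar X_i$, and the test accepts with probability at least $1/4$.

If $y$ encodes $G(x)$, Lemma 4.2 shows that the single predictor $\alpha(z)$ has total loss at most $0.6m$. Suppose the learner's expected regret were at most $2^{d^a}\le m/10$ on every such series. Clipping does not increase the loss, so the test would accept with probability at most $0.7/4$. This constant advantage contradicts the bound $2/n$. ∎

## 5. Discussion and Conclusion

For the squared loss, polynomial-time learners can compete with the recursive AR predictor at a cost of $2^{O(d/\log T)}$, up to logarithmic factors. The upper bound is unconditional. The lower bound rests on Assumption P and matches it up to a factor $d^{o(1)}$ in the exponent.

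For losses of only linear growth, such as the Huber loss, our bound contains $B(\alpha)$, which can be large for unstable predictors. We do not know how to remove this factor within the same running time. The constants in the algorithm are also large, and we have not evaluated it in practice.

## References

Allen-Zhu, Z., Liao, Z., and Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

Anava, O., Hazan, E., Mannor, S., and Shamir, O. Online learning for time series prediction. *COLT*, 2013.

Anava, O., Hazan, E., and Zeevi, A. Online time series prediction with missing data. *ICML*, 2015.

Applebaum, B. and Lovett, S. Algebraic attacks against random local functions and their countermeasures. *STOC*, 2016.

Applebaum, B. and Raykov, P. Fast pseudorandom functions based on expander graphs. *TCC*, 2016.

Auzinger, W. and Stetter, H. J. An elimination algorithm for the computation of all zeros of a system of multivariate polynomial equations. *Numerical Mathematics Singapore*, 1988.

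Cai, Y., Gupta, A., Gupta, V., et al. Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440, 2026.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chen, X., Wang, H., Wei, Y., Li, J., and Gao, H. Autoregressive-model-based methods for online time series prediction with missing values: an experimental evaluation. arXiv:1908.06729, 2019.

Courtois, N., Klimov, A., Patarin, J., and Shamir, A. Efficient algorithms for solving overdefined systems of multivariate polynomial equations. *EUROCRYPT*, 2000.

Daniely, A. and Vardi, G. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

Goldreich, O. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

Hazan, E., Livni, R., and Mansour, Y. Classification with low rank and missing data. *ICML*, 2015.

Joshi, N., Vardi, G., Block, A., et al. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

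Raghavendra, P., Rao, S., and Schramm, T. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.

Ruwanpathirana, A. K., Tyagi, H., and Wang, S. G. W. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.

Sinha, R. K. and Thathachar, J. S. Efficient oblivious branching programs for threshold and mod functions. *Journal of Computer and System Sciences*, 1997.

van Erven, T. and Koolen, W. M. MetaGrad: multiple learning rates in online learning. *NIPS*, 2016.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

Yang, H., Pan, Z., and Tao, Q. Online learning for time series prediction of AR model with missing data. *Neural Processing Letters*, 2019.
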